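\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}
\def\E{{\mathbb E}}
\def\R{{\mathbb R}}
\DeclareMathOperator{\pr}{pr}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\rad}{rad}
\DeclareMathOperator{\rnd}{round}

\title{On the Memory Needed for Confidence Regions in Stochastic Gradient Descent}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Averaged stochastic gradient descent estimates a $d$-dimensional parameter efficiently while storing $O(d)$ numbers. The known online confidence regions that are as small as the Wald ellipsoid store order $d^2$ numbers. We show that this gap is unavoidable and determine the whole trade-off. For every covariance spectrum and every budget of $S$ bits, we find the smallest volume radius of a valid confidence region, up to a constant factor and a nearly linear additive term in the memory. The lower bound holds for regions of any shape and does not weaken with the sample size. It is attained by a one-pass batch means procedure with asymptotically exact coverage. For well-conditioned problems, no procedure with $o(d^2)$ bits improves asymptotically on the radius of a ball computed from twenty batches. With condition number $\kappa$ and $\beta d^2\log_2\kappa$ bits, the worst-case loss in radius is essentially $\kappa^{(1/2-\sqrt{2\beta})_+}$.
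\end{abstract}

\section{Introduction}

A main attraction of stochastic gradient descent (SGD) is its small memory. Much of this advantage is lost when one also wants a joint confidence region. Online covariance estimators \cite{CLTZ,ZCW} and random scaling \cite{LLSS} maintain a $d\times d$ matrix. The cancellation method of Zhu and Dong \cite{ZD} needs no consistent covariance estimate, but it inverts a matrix built from more than $d$ batch means. Singh and Shukla \cite{SS} recently addressed this bottleneck with rectangular regions, which are cheap to store but do not follow the shape of the error distribution. These works leave open whether quadratic memory is needed for a region of optimal size, and what the best region is when less is available. We answer both questions.

Let $x^*\in\R^d$, $d\ge2$, minimize a convex risk $\E[h(x,\zeta)]$, and let $\bar X_T$ be the average of the SGD iterates $X_1,\dots,X_T$. Under regularity conditions, $\sqrt T(\bar X_T-x^*)\Rightarrow N(0,\Sigma)$ \cite{PJ}. We measure a region $R$ by its normalized volume radius
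\[
\rad(R)=(T/d)^{1/2}\,(\vol(R)/v_d)^{1/d},
\]
where $v_d$ is the volume of the unit ball. For large $d$, the Wald ellipsoid built from the true $\Sigma$ has radius about $(\det\Sigma)^{1/(2d)}$. A Euclidean ball needs radius of order $(\tr\Sigma/d)^{1/2}$. The ratio can be as large as the square root of the condition number, up to a factor $\sqrt d$, and the ratio of volumes is its $d$-th power.

The following curve joins these two values. Let $\lambda_1\ge\dots\ge\lambda_d>0$ be the eigenvalues of $\Sigma$. For a level $\theta>0$, put $a_i=\max(\lambda_i,\theta)$ and
\begin{equation}\label{eq:curve}
k(\theta)=\sum_{i=1}^d\frac{\lambda_i}{a_i},\qquad
B(\theta)=\frac12\sum_{i<j}\log_2\frac{a_i}{a_j},\qquad
\rho(\theta)^2=\frac{k(\theta)}d\Big(\prod_{i=1}^da_i\Big)^{1/d}.
\end{equation}
Let $\theta_S$ be the smallest $\theta\in[\lambda_d,\lambda_1]$ with $B(\theta)\le S$, and set $\rho_S=\rho(\theta_S)$. Then $\rho_0^2=\tr\Sigma/d$ and $\rho_\infty^2=(\det\Sigma)^{1/d}$.

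Our main result is that $\rho_S$ is the best radius attainable with $S$ bits when the eigenvectors of $\Sigma$ are unknown. The lower bound allows arbitrary measurable regions, and it allows the procedure to know the spectrum. The matching procedure does not know the spectrum and makes one pass over an unmodified SGD path. It learns only as much of the shape of $\Sigma$ as the budget can hold. The rest of $\Sigma$ is cancelled by comparing the estimation error with contrasts between batch means.

\section{Batch means with limited memory}\label{sec:main}

Throughout, $c,C,C_0,C_1,C_2$ and $\epsilon$ are positive universal constants, and $c,C$ may change from line to line. We write $A\approx_K A'$ if $K^{-1}A'\preceq A\preceq KA'$. As in the branching program model \cite{Raz,SSV}, memory means the number of bits carried from one observation to the next. The update made at an observation may be any randomized map.

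Split the path into $M$ batches of length $b=T/M$, with means $\Xi_1,\dots,\Xi_M$. We take $T$ to be a multiple of $M$. Define
\[
z_0=\sqrt T(\bar X_T-x^*),\qquad
z_l=\sqrt{\frac{bl}{l+1}}\Big(\Xi_{l+1}-\frac1l\sum_{i=1}^l\Xi_i\Big),\quad 1\le l<M.
\]
The \emph{contrasts} $z_1,\dots,z_{M-1}$ do not involve $x^*$, and they can be produced one at a time from two running sums. The Helmert transform is orthogonal. So if the $\sqrt b(\Xi_i-x^*)$ are independent $N(0,\Sigma)$ vectors, then so are $z_0,\dots,z_{M-1}$.

Algorithm \ref{alg} uses the early contrasts to maintain a matrix $A$ comparable to $\Sigma+\theta I$, and halves $\theta$ until the memory runs out. It uses the last $n$ contrasts to calibrate the region at level $1-\delta=n/(n+1)$. For a failure probability $\eta\in(0,1/2)$ and the bound $\kappa$ of Assumption \ref{ass:range} below, set
\[
q=\lceil\log(8\kappa/\eta)\rceil,\qquad
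M=1+n+\lceil\log_2\kappa\rceil\big(1+C_1(d+q)\big).
\]
We use randomized rounding, $\rnd(x)=\lfloor x+u\rfloor$, with a fresh uniform $u\in[0,1)$ for each coordinate. To \emph{encode} a matrix $H\succeq\theta I$ at level $\theta$, round its eigenvalues up to the grid $\{\theta2^j:j\ge0\}$. Then replace the resulting matrix by a member of the net of Lemma \ref{lm:net} that is within a factor $9$ of it. Only the rounded eigenvalues and the index in the net are stored.

\begin{algorithm}[ht]
\caption{A confidence region for $x^*$ with memory budget $S$}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\theta=\kappa$ and $A=\kappa I$.
\WHILE{$\theta>1$}
\STATE Read a contrast $z$. Set $m=C_0(\rnd(z^\top A^{-1}z)+q)$ and $s=\epsilon\min(1,\sqrt{m/d})$.
\STATE Read $m$ more contrasts $z$. Store the integer vectors $\rnd(A^{-1/2}z/s)$, in unary, as the columns of a matrix $J$.
\STATE Replace $A$ by the encoding at level $\theta/2$ of $H=\frac\theta2I+\frac{s^2}mA^{1/2}JJ^\top A^{1/2}$. Halve $\theta$ and erase $J$.
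\STATE If at any point $m>C_1(d+q)$, or the stored data would exceed $S+C_2dq$ bits, abandon this round and leave the loop with the previous $A$ and $\theta$.
\ENDWHILE
\STATE Let $Q$ be the maximum of $z^\top A^{-1}z$ over the last $n$ contrasts.
\STATE \textbf{Output:} $R_T=\{x:T(x-\bar X_T)^\top A^{-1}(x-\bar X_T)\le Q\}$.
\end{algorithmic}
\end{algorithm}

We need two assumptions.

\begin{assumption}\label{ass:clt}
For each fixed $M$, as $T\to\infty$, the vectors $\sqrt b(\Xi_i-x^*)$, $1\le i\le M$, converge jointly in distribution to independent $N(0,\Sigma)$ vectors.
\end{assumption}

\begin{assumption}\label{ass:range}
$I\preceq\Sigma\preceq\kappa I$ for a known $\kappa\ge2$.
\end{assumption}

\begin{remark}
Assumption \ref{ass:clt} holds whenever $T^{-1/2}\sum_{t\le uT}(X_t-x^*)$ converges, as a process in $u$, to a Brownian motion with covariance $\Sigma$. For averaged SGD, such functional limit theorems are given in \cite{ZD,LLSS}. Assumption \ref{ass:range} fixes the units and a range for the eigenvalues. The range enters the cost only through $\log\kappa$.
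\end{remark}

The simplest instance is the \emph{Gaussian model}, in which $h(x,\zeta)=\|x-\zeta\|^2/2$ and $\zeta_1,\dots,\zeta_T$ are independent $N(x^*,\Sigma)$. There we take $X_t=\zeta_t$, and Assumption \ref{ass:clt} holds without passing to the limit.

We prove the lower bound in this model, for a large class of procedures. An \emph{$S$-bit procedure} computes any function $W\in\{0,1\}^S$ of the whole sample and an independent random seed $\omega$. It outputs a region $R(W,\bar X_T,\omega)$, jointly measurable in its arguments. Thus the exact sample mean and the seed are free. Any algorithm that reads its region from a final state of $S$ bits is of this form, however many passes it makes.

\begin{theorem}\label{th:lower}
Fix $\lambda_1\ge\dots\ge\lambda_d>0$, $T\ge1$ and $L\ge2d\sqrt{\lambda_1/T}$. Suppose that an $S$-bit procedure satisfies
\[
\pr\big(x^*\in R,\ \rad(R)\le\varrho\big)\ge1/2
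\]
in the Gaussian model, for all $x^*\in[-L,L]^d$ and all $\Sigma$ with these eigenvalues. Then:
\begin{enumerate}
\item[(a)] $\varrho\ge c\rho_S$.
\item[(b)] Let $r_*=\tr\Sigma/\lambda_1$. Along any sequence of problems with $r_*\to\infty$ and $S=o(dr_*)$, we have $\varrho\ge(1-o(1))\rho_0$.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{th:upper}
Apart from two running sums, the time and the scalar $Q$, Algorithm \ref{alg} stores at most $S+O(d\log(\kappa/\eta))$ bits. In the Gaussian model under Assumption \ref{ass:range},
\[
\pr(x^*\in R_T)=1-\delta,\qquad
\pr\Big(\rad(R_T)\le C\sqrt{\log(2n/\eta)}\,\rho_S\Big)\ge1-\eta.
\]
For a general path satisfying Assumptions \ref{ass:clt} and \ref{ass:range}, both statements hold in the limit $T\to\infty$. In the Gaussian model with $x^*\in[-1,1]^d$, the entire state can be kept in $S+O(d\log(d\kappa T/\eta))$ bits, at a cost of $O(\eta)$ in each probability.
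\end{theorem}

For fixed $\delta$ and $\eta$, the two theorems match up to a constant factor in the radius and the additive term in the memory. In the Gaussian model the batches may have length one, so a sample size nearly linear in $d$ suffices.

\section{Selection of the memory budget}

We now read off what a given budget buys. We begin with subquadratic budgets, then treat the worst case for a given condition number, and finally give an explicit version of the algorithm. The proofs are in the Appendix.

\subsection{Subquadratic budgets}

Skip the loop of Algorithm \ref{alg}, and take $A=I$ and $M=n+1$. This gives the ball
\[
R_T^\circ=\Big\{x:\sqrt T\|x-\bar X_T\|\le\max_{1\le l\le n}\|z_l\|\Big\}.
\]
It needs $2d+O(1)$ numbers. Twenty batches give a $95\%$ region in every dimension.

\begin{corollary}\label{cor:ball}
In the Gaussian model, $R_T^\circ$ has coverage $1-\delta$. For fixed $n$ and $r_*\to\infty$, $\rad(R_T^\circ)/\rho_0\to1$ in probability. Hence its radius is asymptotically optimal, including the constant, among all procedures with $o(dr_*)$ bits.
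\end{corollary}

If the condition number is bounded, then $r_*$ is of order $d$, and the corollary covers every budget $S=o(d^2)$. Suppose, for example, that half of the eigenvalues equal $1$ and half equal $4$. Every subquadratic procedure then has radius at least $\sqrt5/2-o(1)$ times that of the Wald ellipsoid, so its volume is exponentially larger.

Intermediate budgets do help when the spectrum decays. Let $\lambda_i=i^{-p}$ with $p>1$. At $\theta=\lambda_j$ with $j\ge2$, formula \eqref{eq:curve} gives $k(\theta)\asymp j$, $B(\theta)\asymp dj$ and $\rho(\theta)^2\asymp j^{1-p}/d$, with constants depending on $p$. Therefore
\[
\rho_S/\rho_\infty\asymp(d^2/S)^{(p-1)/2}\qquad\text{for }d\le S\le d^2.
\]

\subsection{Worst case for a given condition number}

\begin{corollary}\label{cor:worst}
Let $S=\beta d^2\log_2\kappa$, and take the supremum over all $\Sigma$ with condition number at most $\kappa$. For $0<\beta\le1/8$,
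\[
(2\beta)^{1/4}\,\kappa^{1/2-\sqrt{2\beta}-1/(2d)}
\le\sup_\Sigma\frac{\rho_S}{\rho_\infty}\le\kappa^{1/2-\sqrt{2\beta}}.
\]
For $\beta\ge1/8$ the supremum equals $1$.
\end{corollary}

Thus, as $d,\kappa\to\infty$, the budget needed to match the Wald radius up to a constant is $(\frac18+o(1))d^2\log_2\kappa$ bits. With a quarter of this budget, the worst-case loss is $\kappa^{1/4-o(1)}$.

\subsection{An explicit version}

The net used for encoding is not explicit. It is needed only to obtain the exact number of bits. Consider the variant that sets $A=H$ in step 5 and stores $H$ through the columns of $sA^{1/2}J$. Instead of capping the number of bits, it abandons a round when $m$ exceeds a chosen integer $\bar m$. This variant uses only standard linear algebra on $d\times\bar m$ matrices.

\begin{corollary}\label{cor:explicit}
For $\bar m\ge Cq$, the explicit variant stores $O(d\bar m)$ numbers and satisfies the coverage and radius statements of Theorem \ref{th:upper} with $S=d\bar m$.
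\end{corollary}

So $O(d\bar m)$ numbers suffice to compete with every procedure that uses $d\bar m$ bits.

\section{Comparison to other results}

The covariance estimators of \cite{CLTZ,ZCW} aim at the end point $\rho_\infty$ of the curve. Theorem \ref{th:lower} shows that their quadratic storage cannot be removed by any change of method. The rectangles of \cite{SS} are easy to interpret, but a rectangle is described by $2d$ numbers. Theorem \ref{th:lower}(b) therefore applies to them whenever each number has $o(r_*)$ bits. We know of no earlier memory lower bound for the volume of a confidence region, and of no procedure shown to be optimal under a memory constraint.

Cancelling an unknown covariance with a fixed number of batches goes back to simulation output analysis \cite{GI}, and was developed for SGD in \cite{ZD}. The pivot there is of Hotelling type and is undefined with $d$ or fewer batches. Our pivot is a rank, as in Monte Carlo tests and split conformal prediction \cite{VGS}. It is valid for any shape $A$, which lets us treat coverage and compression separately. The idea of passing through a chain of halving ridge parameters comes from spectral sparsification \cite{LMP,KLMMS}. Lemma \ref{lm:net} is a volumetric entropy bound in the tradition of \cite{Szarek}, for a multiplicative distance between matrices.

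Known memory lower bounds for learning, such as \cite{Raz,SSV}, concern the number of samples needed for a point estimate. In our problem the optimal point estimate is free, and more samples do not help. Quadratic space bounds are also known for linear prediction \cite{DKS} and for sketching quadratic forms \cite{ACK}. Counting ellipsoids would give a quadratic bound for regions that must resemble the Wald ellipsoid. A small region need not do so, since a union of $2^d$ unrelated ellipsoids of equal volume costs at most a factor $2$ in radius. We handle arbitrary sets through the $k$-th moment of their Gaussian measure under a random rotation. Related moment inequalities for random sections appear in \cite{Grinberg}, and random sections are used for communication lower bounds in \cite{KR}.

\section{Concluding remarks}

Efficient point estimation needs nearly linear memory, while efficient joint inference needs quadratic memory. The curve \eqref{eq:curve} describes the range in between. The lower bound is a worst case over eigenvectors, so known structure, such as a diagonal covariance, can reduce the cost.

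Two refinements remain open. We obtain the sharp constant in the radius only in the regime of Corollary \ref{cor:ball}. Also, the procedure that attains the exact bit count uses unrestricted computation at each update, and the explicit variant is optimal only when numbers are counted in place of bits.

\appendix
\section{Appendix}

The proofs have two parts. For the lower bound, we show that a small family of small sets cannot capture a randomly rotated Gaussian. For the upper bound, we construct the net and follow the rounds of the algorithm. We use three standard facts.

\begin{itemize}
\item[F1)] \cite[Lemma 1]{LM} Let $Y=\sum_lc_lg_l^2$, with independent standard normal $g_l$, $0\le c_l\le\bar c$ and $t=\sum_lc_l$. Each of the bounds $Y\le2t+3\bar cx$ and $Y\ge t/2-2\bar cx$ holds with probability at least $1-e^{-x}$.
\item[F2)] \cite{KL} Let $\hat\Omega$ be the second moment matrix of $m$ independent $N(0,\Omega)$ vectors, where $\|\Omega\|\le1$. If $x\ge1$ and $m\ge C(\tr\Omega+x)$, then $\|\hat\Omega-\Omega\|\le1/4$ with probability at least $1-e^{-x}$.
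\item[F3)] \cite[Theorem 4.4.5]{Ver} A $d\times m$ matrix with independent centered entries in $[-1,1]$ has norm at most $C(\sqrt d+\sqrt m)$ with probability at least $1-e^{-d-m}$.
\end{itemize}

The absolute determinant of an $i\times i$ standard Gaussian matrix $G^{(i)}$ is distributed as a product of independent variables $\chi_1,\dots,\chi_i$. Since $\E\chi_j^{-1/2}\le Cj^{-1/4}$,
\begin{equation}\label{eq:det}
\E|\det G^{(i)}|^{-1/2}\le C^i(i!)^{-1/4}.
\end{equation}

The first lemma describes the slope of the curve.

\begin{lemma}\label{lm:slope}
The function $B$ is continuous and nonincreasing, $\rho$ is nondecreasing, and both are constant on each side of $[\lambda_d,\lambda_1]$. Moreover $B(\theta/2)\le B(\theta)+dk(\theta)$, and
\[
\log_2\frac{\rho(\theta)}{\rho_S}\le\frac{(S-B(\theta))_+}{d\max(k(\theta),1)}.
\]
\end{lemma}

\begin{proof}
Continuity is clear. Let $r=\#\{i:\lambda_i>\theta\}$ and $k=k(\theta)$, so that $r\le k\le d$. Between eigenvalues,
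\begin{equation}\label{eq:slope}
\frac{\mathrm dB}{\mathrm d\log_2\theta}=-\frac{r(d-r)}2,\qquad
0\le\frac{\mathrm d\log_2\rho}{\mathrm d\log_2\theta}=\frac{r(d-k)}{2dk}\le\frac{r(d-r)}{2dk}.
\end{equation}
Together with $k(\theta/2)\le2k(\theta)$, this gives all claims but the last. The last is trivial for $\theta\le\theta_S$. Otherwise integrate \eqref{eq:slope} over $[\theta_S,\min(\theta,\lambda_1)]$. On this interval $k(\cdot)\ge\max(k(\theta),1)$, and $B(\theta_S)\le S$.
\end{proof}

We turn to the lower bound. Let $\Lambda=\mathrm{diag}(\lambda_1,\dots,\lambda_d)$, let $U$ be a uniform orthogonal matrix, and let $\gamma_U=N(0,U\Lambda U^\top)$. Let $g_1,g_2,\dots$ be standard Gaussian vectors, independent of each other and of $U$. Put
\[
G_i=(g_1,\dots,g_i),\qquad D_i=\det(G_i^\top\Lambda G_i),\qquad D_i'=\det(G_i^\top\Lambda^2G_i),
\]
with $D_0=D_0'=1$.

\begin{lemma}\label{lm:cover}
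Let $K_w$, $w\in\{0,1\}^S$, be measurable sets of volume at most $(2\pi e\varrho^2)^{d/2}$, with $\E\max_w\gamma_U(K_w)\ge1/4$. Let $1\le k\le d-1$ be an integer, and let $\Delta>0$ satisfy $\pr(D_k<\Delta^k)\le16^{-k}$. Then
\[
d\log\varrho\ge\frac{d-k-1}2\log\frac\Delta d+\frac1k\sum_{j=1}^k(k-j+1)\log\lambda_j-\frac{S\log2}k-Ck\log\frac{ed}k.
\]
\end{lemma}

\begin{proof}
Put $Z_i=U\Lambda^{1/2}g_i$. Then $\gamma_U(K)^k=\pr(Z_1,\dots,Z_k\in K\mid U)$. We bound the density of each $Z_i$ given the earlier ones, and then multiply the bounds.

\emph{Step 1: one vector.} Fix $i\le k$ and condition on $G_{i-1}$. Let $F$ be the column space of $\Lambda^{1/2}G_{i-1}$. Let $\xi_i$ be the projection of $v=\Lambda^{1/2}g_i$ on $F$, and let $\ell_i$ be the distance from $v$ to $F$. Then $\ell_i^2=D_i/D_{i-1}$. The vector $\xi_i$ is Gaussian on $F$, and its covariance has determinant $D_{i-1}'/D_{i-1}$. So its density is at most $(D_{i-1}/D_{i-1}')^{1/2}$.

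Given $\xi_i$, the covariance of $v$ is $\Lambda$ minus a matrix of rank $i-1$. By Weyl's inequality, its top eigenvalue $\sigma^2$ is at least $\lambda_i$. A corresponding unit eigenvector lies in $F^\perp$. Let $\psi$ be the coordinate of $v$ along it. Given $\xi_i$, the variable $\psi$ is normal with variance $\sigma^2$ and is independent of $\ell_i^2-\psi^2$.

For $t\in(0,1)$, the event $\mathcal E_i=\{|\psi|\ge t\sigma\}$ has probability at least $1-t$. Restricted to this event, $\psi^2$ has conditional density at most $1/(2t\lambda_i)$. Hence, restricted to $\mathcal E_i$, the pair $(\xi_i,\ell_i^2)$ has density at most
\begin{equation}\label{eq:pair}
(D_{i-1}/D_{i-1}')^{1/2}/(2t\lambda_i).
\end{equation}

Now condition also on $Z_1,\dots,Z_{i-1}$. This does not change the law of $g_i$. It determines $U$ on $F$, and leaves $U$ uniform among the isometries from $F^\perp$ to $(UF)^\perp$. Therefore $Z_i=U\xi_i+\ell_iu$, where $u$ is uniform on the unit sphere of $(UF)^\perp$ and independent of $g_i$.

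Let $\mathsf s_p$ be the area of the unit sphere of $\R^p$. In the coordinates $(\xi,\ell^2,u)$, Lebesgue measure on $\R^d$ is $\frac12\mathsf s_{d-i+1}\ell^{d-i-1}\,\mathrm d\xi\,\mathrm d(\ell^2)\,\mathrm du$, where $\mathrm du$ is the uniform probability measure. Define the weight
\[
\phi_i=\mathbf 1_{\mathcal E_i}\,t\lambda_i\,(D_{i-1}'/D_{i-1})^{1/2}\,\mathsf s_{d-i+1}\,\ell_i^{d-i-1},
\]
which depends only on $G_i$. By \eqref{eq:pair}, for every measurable $K$,
\[
\E[\phi_i\mathbf 1\{Z_i\in K\}\mid G_{i-1},Z_1,\dots,Z_{i-1}]\le\vol(K).
\]
Successive conditioning shows that $\phi=\prod_{i\le k}\phi_i$ satisfies
\begin{equation}\label{eq:weighted}
\E[\phi\,\mathbf 1\{Z_1,\dots,Z_k\in K\}]\le\vol(K)^k.
\end{equation}

\emph{Step 2: the size of the weight.} We have $\prod_{i\le k}\ell_i^{d-i-1}=D_k^{(d-k-1)/2}\prod_{i<k}D_i^{1/2}$. So the determinants $D_1,\dots,D_{k-1}$ cancel, and on $\bigcap_i\mathcal E_i$,
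\[
\phi=t^kD_k^{(d-k-1)/2}\prod_{i=1}^k\lambda_i\,\mathsf s_{d-i+1}\,(D_{i-1}')^{1/2}.
\]
By the Cauchy--Binet formula, $(D_i')^{1/2}\ge\lambda_1\cdots\lambda_i|\det G^{(i)}|$, where $G^{(i)}$ consists of the first $i$ rows of $G_i$.

Let $\mathcal G$ be the event that all the $\mathcal E_i$ hold, that $D_k\ge\Delta^k$, and that $|\det G^{(i)}|\ge t\sqrt{i!}$ for all $i<k$. It is independent of $U$. Take $t=e^{-C'k}$ with a large universal $C'$. Then \eqref{eq:det} and Markov's inequality give
\[
\pr(\mathcal G^c)\le kt+16^{-k}+kC^kt^{1/2}\le8^{-k}.
\]
Stirling's formula gives $\mathsf s_p\ge\frac12(2\pi e/d)^{p/2}$ for $2\le p\le d$. Also $i!/d^i\ge(k/(ed))^k$ for $i\le k$, and
\[
\sum_{i=1}^k(d-i+1)=k(d-k-1)+2k+\sum_{i<k}i.
\]
Substituting these bounds, we find that $\phi\ge\phi_*$ on $\mathcal G$, where
\[
\frac{\log\phi_*}k=\frac d2\log(2\pi e)+\frac{d-k-1}2\log\frac\Delta d+\frac1k\sum_{j=1}^k(k-j+1)\log\lambda_j-Ck\log\frac{ed}k.
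\]

\emph{Step 3: all the sets.} For each $w$ and $U$,
\[
\gamma_U(K_w)^k\le\pr(\mathcal G^c)+\pr(\mathcal G,\ Z_1,\dots,Z_k\in K_w\mid U).
\]
Bound the maximum of the last term over $w$ by the sum. Jensen's inequality and \eqref{eq:weighted} then give
\[
4^{-k}\le\E\max_w\gamma_U(K_w)^k\le8^{-k}+2^S(2\pi e\varrho^2)^{dk/2}/\phi_*.
\]
Rearranging and taking logarithms proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:lower}]
Draw $x^*$ uniformly from $\mathcal X=[-L,L]^d$ and take $\Sigma=U\Lambda U^\top$. Treating each coordinate separately,
\[
\pr(\bar X_T\notin\mathcal X)\le d\sqrt{\lambda_1/T}/(2L)\le1/4.
\]
So with probability at least $1/4$ we have $x^*\in R$, $\rad(R)\le\varrho$ and $\bar X_T\in\mathcal X$.

Define $K_w(y,\omega)=\sqrt T(R(w,y,\omega)-y)$ if $\rad(R(w,y,\omega))\le\varrho$, and let it be empty otherwise. Since $v_d\le(2\pi e/d)^{d/2}$, its volume is at most $(2\pi e\varrho^2)^{d/2}$.

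Given $U$, the residuals $(\zeta_t-\bar X_T)_t$ are independent of $(x^*,\bar X_T)$. The density of the latter pair at $(x,y)$ is at most the $N(0,\Sigma/T)$ density at $x-y$, divided by $\vol(\mathcal X)$. The message $W$ is a function of $y$, the residuals and $\omega$. Integrating over $x$ first, we get
\[
\frac14\le\frac1{\vol(\mathcal X)}\int_{\mathcal X}\E_\omega\E_U\max_w\gamma_U(K_w(y,\omega))\,\mathrm dy.
\]
So for some $y$ and $\omega$ the sets $K_w$ satisfy the hypothesis of Lemma \ref{lm:cover}.

\emph{Part (a).} Bounding the Gaussian density by its maximum gives $1/4\le(\sqrt e\,\varrho/\rho_\infty)^d$. This settles the case $\theta_S=\lambda_d$. Otherwise $B(\theta_S)=S$ by continuity. Rescale so that $\theta_S=1$. Let $r=\#\{i:\lambda_i>1\}$ and $k=\lfloor k(1)\rfloor$. Then $\max(r,1)\le k\le d-1$ and $k\ge k(1)/2$.

Let $e_j$ denote the $j$-th elementary symmetric polynomial. The numbers $p=(\lambda_{r+1},\dots,\lambda_d)$ lie in $[0,1]$ and sum to at least $k-r$. Hence $(j+1)e_{j+1}(p)\ge(k-r-j)e_j(p)$, and so $e_{k-r}(p)\ge1$. It follows that $e_k(\lambda)\ge\prod_ja_j$.

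By the Cauchy--Binet formula, $D_k/e_k(\lambda)$ is a convex combination of squared $k\times k$ minors of $G_k$. Convexity of $x^{-1/4}$ and \eqref{eq:det} give
\[
\E(D_k/e_k(\lambda))^{-1/4}\le C^k(k!)^{-1/4}.
\]
By Markov's inequality, we may take $\Delta=ck(\prod_ja_j)^{1/k}$ in Lemma \ref{lm:cover}.

For $r<j\le k$ we have $d\lambda_j\ge\sum_{i\ge j}\lambda_i\ge k-j+1$. Since $l\log(l/d)\ge-d$ for $l\geq1$, and $a_j=1$ for $j>r$,
\[
\sum_{j=1}^k(k-j+1)\log\lambda_j\ge\sum_{j=1}^d(k-j+1)\log a_j-dk.
\]
Lemma \ref{lm:cover} now yields
\[
d\log\varrho\ge\frac d2\log\frac kd+\frac12\sum_j\log a_j+\frac1k\Big[\frac12\sum_j(d+1-2j)\log a_j-S\log2\Big]-Cd.
\]
The bracket equals $(B(1)-S)\log2=0$. The first two terms sum to at least $d\log\rho_S-\frac d2\log2$. This proves (a).

\emph{Part (b).} Rescale so that $\tr\Lambda=d$. Then $\rho_0=1$ and $\lambda_1=d/r_*$. Choose integers $k\ge1$ with $k=o(r_*)$ and $S=o(dk)$. For $j\le k$ we have $\lambda_j\ge(d-k\lambda_1)/d=1-o(1)$.

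Given $G_{i-1}$, the variable $\ell_i^2$ is a weighted sum of independent $\chi_1^2$ variables. The weights $c_l$ are at most $\lambda_1$ and sum to at least $\nu\lambda_1$, where $\nu=r_*-k$. By concavity of $\log(1+x)$, its Laplace transform satisfies
\[
\prod_l(1+2xc_l)^{-1/2}\le(1+2x\lambda_1)^{-\nu/2},\qquad x\ge0.
\]
So its negative moments are at most those of $\lambda_1\chi_\nu^2$. For an integer $p<\nu/2$, this gives
\[
\E D_k^{-p}\le(\lambda_1(\nu-2p))^{-pk}.
\]
With $p=\lceil\sqrt{r_*}\rceil$, we may therefore take $\Delta=16^{-1/p}\lambda_1(\nu-2p)=(1-o(1))d$. Since $k=o(d)$, Lemma \ref{lm:cover} gives $d\log\varrho\ge-o(d)$.
\end{proof}

We next construct the net used by the algorithm.

\begin{lemma}\label{lm:net}
Let $a=\mathrm{diag}(a_1,\dots,a_d)$ with $a_1\ge\dots\ge a_d>0$, and suppose that $a_j=a_d$ for all $j>m$, where $m\ge1$. The orbit $\mathcal O=\{UaU^\top:U\text{ orthogonal}\}$ has a subset $\mathcal N$ with
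\[
\log_2|\mathcal N|\le\frac12\sum_{i<j}\log_2\frac{a_i}{a_j}+Cdm
\]
such that every $H\in\mathcal O$ satisfies $H\approx_9A$ for some $A\in\mathcal N$.
\end{lemma}

\begin{proof}
We may assume $m\le d$. It is enough to show that, for uniform $U$,
\begin{equation}\label{eq:ball}
\pr(UaU^\top\approx_3a)\ge e^{-Cdm}\prod_{i<j}(a_j/a_i)^{1/2}.
\end{equation}
Indeed, take a maximal subset of $\mathcal O$ in which no two members are within a factor $9$. Their factor-$3$ neighborhoods are disjoint, and each has the probability in \eqref{eq:ball}.

Consider strictly lower triangular matrices $E$ that vanish outside the first $m$ columns and have entries in $[-c/\sqrt d,c/\sqrt d]$. The entries of $a^{1/2}Ea^{-1/2}$ are no larger in magnitude than those of $E$. So by F3, for small $c$, at least half of this cube satisfies both $\|E\|\le1/4$ and $\|a^{1/2}Ea^{-1/2}\|\le1/4$. Let $\mathcal L$ be the set of the corresponding matrices $N=I+a^{1/2}Ea^{-1/2}$. In their free coordinates,
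\begin{equation}\label{eq:vol}
\vol(\mathcal L)\ge\frac12\prod_{i\le m,\ j>i}\frac{2c}{\sqrt d}\Big(\frac{a_j}{a_i}\Big)^{1/2}.
\end{equation}

Let $N=UV$ be the QR factorization of some $N\in\mathcal L$. On upper triangular matrices, the map $V\mapsto a^{-1/2}Va^{1/2}$ is entrywise multiplication by the matrix $(e^{-|\log a_i-\log a_j|/2})_{ij}$. That matrix is positive semidefinite with unit diagonal, so by Schur's theorem the map does not increase the operator norm. Now
\[
a^{-1/2}Ua^{1/2}=(I+E)\,a^{-1/2}V^{-1}a^{1/2},\qquad\|V\|\le5/4,\qquad\|V^{-1}\|\le4/3.
\]
So $a^{-1/2}Ua^{1/2}$ and its inverse both have norm at most $5/3$. Hence $UaU^\top\approx_3a$.

The matrix $UaU^\top$ depends only on the spans of the first $i$ columns of $U$, for $i\le m$. For uniform $U$, these spans are distributed as those of a $d\times m$ standard Gaussian matrix $G$. It thus suffices to bound from below the probability that $G=N_mV'$, where $N_m$ consists of the first $m$ columns of some $N\in\mathcal L$, and $V'$ is upper triangular with positive diagonal.

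The map $(N_m,V')\mapsto N_mV'$ is injective. Solving for one column at a time shows that its Jacobian is $\prod_{i\le m}(V'_{ii})^{d-i}$. Restrict $V'$ to the unit-volume set on which $V'_{ii}\in[\sqrt d,\sqrt d+1]$ and $|V'_{ij}|\le1/2$ for $i<j$. There $\|N_mV'\|_F^2\le Cdm$, so the Gaussian density is at least $e^{-Cdm}$. The Jacobian is at least $\prod_{i\le m}d^{(d-i)/2}$, which cancels the powers of $d$ in \eqref{eq:vol}. Pairs with $i>m$ have $a_i=a_j$. This proves \eqref{eq:ball}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{th:upper}]
The first memory bound is enforced by step 6. We start with the Gaussian model, where $z_0,\dots,z_{M-1}$ are independent $N(0,\Sigma)$. The constants are chosen in the order $C_0,\epsilon,C_1,C_2$, with $C_0$ and $C_1$ integers.

\emph{Coverage.} There are at most $\lceil\log_2\kappa\rceil$ rounds, so the loop never reads the last $n$ contrasts. Given $A$, the scores $z^\top A^{-1}z$ of $z_0$ and of these $n$ contrasts are independent, with a common continuous law. The region misses $x^*$ exactly when $z_0$ has the largest score. This has probability $1/(n+1)$.

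\emph{One round.} We show that the invariant
\begin{equation}\label{eq:inv}
A\approx_{36}\Sigma+\theta I
\end{equation}
is preserved, except with probability $4e^{-q}$. It holds initially. Suppose that it holds at the start of a round. Then
\[
k(\theta)/72\le\tr(A^{-1}\Sigma)\le36k(\theta),\qquad\|A^{-1/2}\Sigma A^{-1/2}\|\le36.
\]
By F1, except with probability $2e^{-q}$,
\begin{equation}\label{eq:m}
cC_0(k(\theta)+q)\le m\le CC_0(k(\theta)+q)\le C_1(d+q).
\end{equation}

Put $\Gamma=\Sigma+\frac\theta2I$ and $\Omega=\Gamma^{-1/2}\Sigma\Gamma^{-1/2}$. Then $\|\Omega\|\le1$ and $\tr\Omega\le k(\theta/2)\le2k(\theta)$. Choose $C_0$ so that F2 applies with $x=q$, and so that $m\ge k(\theta/2)+q$. Let $Z$ be the matrix of the $m$ contrasts and let $Y=\Gamma^{-1/2}Z/\sqrt m$. Except with probability $e^{-q}$, we have $\|YY^\top-\Omega\|\le1/4$.

Write $J=A^{-1/2}Z/s+E$. Given $Z$, the entries of $E$ are independent, centered and in $[-1,1]$. We have $A\preceq72\Gamma$ and $s(\sqrt d+\sqrt m)\le2\epsilon\sqrt m$. So by F3, except with probability $e^{-q}$, the matrix $P=s\Gamma^{-1/2}A^{1/2}E/\sqrt m$ has norm at most $C\epsilon$. For small $\epsilon$,
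\[
\|\Gamma^{-1/2}(H-\Gamma)\Gamma^{-1/2}\|=\|(Y+P)(Y+P)^\top-\Omega\|\le1/2.
\]
Thus $H\approx_2\Gamma$. Encoding loses a further factor $2\cdot9$, which gives \eqref{eq:inv} at level $\theta/2$. By the choice of $q$, these events hold in all rounds with probability at least $1-\eta/2$. We call this the good event.

\emph{Bits used in a round.} On the good event,
\[
(s^2/m)JJ^\top\preceq A^{-1/2}HA^{-1/2}\preceq CI.
\]
Hence $\|J\|_F^2\le C\min(d,m)\,m/s^2=Cdm/\epsilon^2$, and the unary code of $J$ has $O(dm)$ bits.

The rounded eigenvalues of $H$ are within a factor $8$ of the numbers $\max(\lambda_j,\theta/2)$. For $j>m$ both equal $\theta/2$, because $J$ has rank at most $m$ and $m\ge k(\theta/2)$. So by Lemma \ref{lm:net}, the index in the net has at most $B(\theta/2)+Cdm$ bits. The level and the rounded eigenvalues take $O(d+\log\kappa)$ bits, if successive differences of exponents are written in unary.

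The code of the current $A$ obeys the corresponding bound from the preceding round. Recall that $k(\cdot)$ is nonincreasing. By \eqref{eq:m} and Lemma \ref{lm:slope}, we can therefore choose $C_2$ so that
\[
B(\theta)+C_2d(k(\theta)+q)
\]
bits hold the current code together with $m$ and $J$, and also suffice for the new code. The new code replaces these data in a single update.

\emph{Radius.} Let $\theta$ be the final level, and work on the good event. If $\theta\le1$, then $\rho(\theta)=\rho_\infty\le\rho_S$. Otherwise a round was abandoned for lack of memory, so $B(\theta)+C_2dk(\theta)>S$. Lemma \ref{lm:slope} then gives $\rho(\theta)\le2^{C_2}\rho_S$.

By F1, except with probability $\eta/2$,
\[
Q\le(2+3\log(2n/\eta))\tr(A^{-1}\Sigma).
\]
By \eqref{eq:inv}, $\tr(A^{-1}\Sigma)\le36k(\theta)$ and $(\det A)^{1/d}\le72(\prod_ia_i)^{1/d}$. Therefore
\[
\rad(R_T)^2=\frac Qd(\det A)^{1/d}\le C\log(2n/\eta)\,\rho(\theta)^2,
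\]
which proves the radius bound.

\emph{General paths.} Under Assumption \ref{ass:clt}, $(z_0,\dots,z_{M-1})$ converges to the Gaussian vector just analyzed. The loop uses contrasts only through randomized rounding, and
\[
\pr(\rnd(x)=j)=(1-|x-j|)_+
\]
is continuous in $x$. So the conditional probability of each possible final $A$ is a continuous function of the contrasts. It follows that $A$, $z_0$ and the last $n$ contrasts converge jointly to their Gaussian counterparts. Given $A$, the limiting scores are independent and continuous, so both probabilities converge.

\emph{Finite precision.} Return to the Gaussian model, with $x^*\in[-1,1]^d$. Round the observations and $Q$ to multiples of $\tau$. Let $\Pi$ denote a quantity bounded by a fixed power of $d\kappa T/\eta$. Except with probability $\eta$, all observations and contrasts have norm at most $\Pi$, so clipping at that size has no effect. Rounding moves each $z_l$ by at most $\Pi\tau$.

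Run the exact and rounded versions with the same uniform variables. We always have $A\succeq I/2$ and $s\ge\epsilon/\sqrt d$. Until the two runs first differ, the argument of each randomized rounding therefore moves by at most $\Pi\tau$, and its outcome changes with probability at most $\Pi\tau$. There are at most $dT$ roundings. So the runs produce the same $A$, with scores within $\Pi\tau$ of each other, except with probability $\eta+\Pi\tau$.

On the good event $A\preceq72\kappa I$. The score of $z_0$ is then a weighted sum of $\chi_1^2$ variables with weights at least $1/(72\kappa)$. It falls within $\Pi\tau$ of $Q$ with probability at most $C\sqrt{\kappa\Pi\tau}$. Taking $\tau=(\eta/(d\kappa T))^C$ makes all these probabilities $O(\eta)$ and changes the radius bound by at most a constant factor. The running sums, the time and $Q$ then occupy $O(d\log(d\kappa T/\eta))$ bits.
\end{proof}

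It remains to prove the corollaries.

\begin{proof}[Proof of Corollary \ref{cor:ball}]
Coverage follows as in Theorem \ref{th:upper}. Each $\|z_l\|^2$ has mean $\tr\Sigma$ and variance $2\tr\Sigma^2\le2(\tr\Sigma)^2/r_*$. Hence $\rad(R_T^\circ)^2=\max_l\|z_l\|^2/d=(1+o_p(1))\rho_0^2$. Optimality is Theorem \ref{th:lower}(b).
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:worst}]
Scale so that $\lambda_d=1$. By \eqref{eq:slope}, $B(1)\le\frac18d^2\log_2\kappa$, which settles $\beta\ge1/8$.

For the upper bound we may assume $\theta_S>1$, so that $B(\theta_S)=S$. Let $r=\#\{i:\lambda_i>\theta_S\}$ and $x=\min(r/d,1/2)$. Integrating \eqref{eq:slope} gives $S\le\frac12d^2x(1-x)\log_2(\kappa/\theta_S)$. Hence
\[
(\rho_S/\rho_\infty)^2\le\theta_S^{1-x}\le\kappa^{1-x-2\beta/x}\le\kappa^{1-2\sqrt{2\beta}}.
\]

For the lower bound, let $r=\lceil d\sqrt{2\beta}\rceil$ eigenvalues equal $\kappa$, let the others equal $1$, and put $x=r/d$. Then $B(\theta)=\frac12d^2x(1-x)\log_2(\kappa/\theta)$ and $k(\theta)\ge r$ on $[1,\kappa]$. So
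\[
(\rho_S/\rho_\infty)^2\ge x\,\theta_S^{1-x}\ge x\,\kappa^{1-x-2\beta/x}\ge\sqrt{2\beta}\,\kappa^{1-2\sqrt{2\beta}-1/d}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:explicit}]
The arguments for coverage, for \eqref{eq:inv} and for general paths are unchanged. On the good event, a round is abandoned only if $m>\bar m$. Then \eqref{eq:m} and $\bar m\ge Cq$ give $k(\theta)\ge c\bar m$. Lemma \ref{lm:slope} with $S=d\bar m$ yields $\rho(\theta)\le C\rho_S$, and the radius bound follows as before.
\end{proof}

\end{document}
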